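# On the cost of sustaining unstable solutions in two-state mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean field game can have many equilibria, each of which yields $\epsilon$-Nash equilibria for $N+1$ players with $\epsilon\to0$. This paper determines how fast $\epsilon$ can vanish for symmetric Markov strategies in the finite horizon, two-state model of Hajek and Livesay. The background jump rate is assumed positive, the costs continuously differentiable, and the equilibrium regular in a mild sense. No monotonicity is assumed.

If the linearized best response map at the equilibrium has an eigenvalue greater than one, then every sequence of symmetric Markov profiles whose population trajectories converge to that equilibrium has $\epsilon$ of order at least $1/N$. The best possible order is $t_*/N$, where $t_*$ is the length of the initial period during which the remaining game is unstable. If all eigenvalues are less than one, then $\epsilon$ can be exponentially small in $N$. Thus the stability criterion that Hajek and Livesay conjectured for limits of exact equilibria, in the form "no eigenvalue exceeds one," characterizes the regular equilibria that are limits of symmetric Markov $o(1/N)$-equilibria.

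## I. Introduction and related work

Mean field games were introduced in [2], [3] and developed for finitely many states in [4]. Hajek and Livesay [1] study a two-state game with multiple mean field game (MFG) equilibria. They observe that every one of them is the limit of symmetric Markov $\epsilon$-Nash equilibria with $\epsilon\to0$. They also conjecture that the limits of *exact* equilibria are the stable fixed points of the best response map. This paper asks how far the first statement can be improved, and finds that the answer is governed by the stability notion in the second.

Upper bounds on $\epsilon$ are well known. Cecchin and Fischer [5] obtain order $N^{-1/2}$ for finite state games. Order $1/N$ is obtained by Kolokoltsov, Li, and Yang [6] under smoothness assumptions, and by Huang and Yang [7] for linear quadratic games. These results use decentralized strategies, which ignore the fluctuations of the population. They leave open whether strategies that react to the fluctuations can do better. The compactness theory of Lacker [8] treats all sequences with $\epsilon\to0$ alike.

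The closest work on selection concerns exact equilibria. Cecchin, Dai Pra, Fischer, and Pelino [9] show that a symmetric two-state game with terminal cost selects the entropy solution of its master equation. Bayraktar and Zhang [10] prove the corresponding result for the follow the crowd game of [1] when the background jump rate is zero. Nutz, San Martin, and Tan [11] identify a class of equilibria in an optimal stopping game that are not limits of exact equilibria. Minimizers of a potential are shown to be selected by vanishing common noise in [12], in linear quadratic games in [13], and by open-loop equilibria of submodular games, for generic initial conditions, in [14].

Briani and Cardaliaguet [15] relate the linearized MFG system to learning. Their notion of stability is nondegeneracy of that system, which differs from the notion used here. We know of no earlier lower bound on $\epsilon$ that covers all symmetric Markov strategies and separates stable from unstable equilibria.

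## II. Problem formulation

The model is that of [1]. There are $M=N+1$ players with states in $\{0,1\}$. A player using control $\alpha_t\ge0$ changes state at rate $\alpha_t+\eta$ and pays
$$
\mathbb E\Big[\int_0^T\big(f(i_t,n_t/N)+\tfrac12\alpha_t^2\big)\,dt+\psi(i_T,n_T/N)\Big],
$$
where $i_t$ is the player's state and $n_t$ is the number of other players in state 0. **Throughout, $\eta>0$, and $f(i,\cdot)$ and $\psi(i,\cdot)$ are continuously differentiable on $[0,1]$.** Write $\|\cdot\|$ for the supremum norm and $y_\pm=\max(\pm y,0)$, and set
$$
\begin{gathered}
F=f(1,\cdot)-f(0,\cdot),\qquad G=\psi(1,\cdot)-\psi(0,\cdot),\\
H(y)=\tfrac12y_+^2+\eta y,\qquad h(y)=H(y)-H(-y)=\tfrac12y|y|+2\eta y,\\
B(x,y)=(1-x)(y_++\eta)-x(y_-+\eta).
\end{gathered}
$$

*a) Symmetric Markov profiles and their regret.* A *profile* consists of a deterministic initial state for each player and one bounded measurable feedback $\alpha(i,n,t)\ge0$ used by all players. No bound or smoothness uniform in $N$ is imposed. The *regret* $\epsilon$ of the profile is the most that any one player can save by switching to another predictable control. It is the smallest $\epsilon$ for which the profile is an $\epsilon$-Nash equilibrium.

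The cost-to-go of a best responding player solves the Hamilton Jacobi Bellman equation
$$
-\dot u(i,n,t)=f(i,n/N)-H\big(u(i,n,t)-u(1-i,n,t)\big)+\mathcal Lu(i,n,t),\tag{1}
$$
with $u(i,n,T)=\psi(i,n/N)$. Here
$$
\begin{gathered}
\mathcal Lu(i,n,t)=\sum_\pm\gamma^\pm\big(u(i,n\pm1,t)-u(i,n,t)\big),\\
\gamma^+=(N-n)\big(\alpha(1,n+1-i,t)+\eta\big),\qquad \gamma^-=n\big(\alpha(0,n-i,t)+\eta\big).
\end{gathered}
$$
Substituting $\alpha(i,n,t)=(u(i,n,t)-u(1-i,n,t))_+$ gives the Markov perfect equilibrium, which has zero regret.

Let $m_t$ be the total number of players in state 0, and let $X_t=m_t/M$.

*b) Mean field game equilibria and map.* An MFG equilibrium consists of a trajectory $\theta$ with prescribed $\theta_0$ and cost-to-go functions solving $-\dot u(i,t)=f(i,\theta_t)-H(u(i,t)-u(1-i,t))$, $u(i,T)=\psi(i,\theta_T)$. With $y_t=u(1,t)-u(0,t)$, the equilibrium conditions are
$$
\dot\theta=B(\theta,y),\qquad \dot y=h(y)-F(\theta),\qquad y_T=G(\theta_T).\tag{2}
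$$
The best response map $\mathcal T$ takes a trajectory, solves the second equation for $y$, and then solves the first equation for a new trajectory.

Call an equilibrium *regular* if $0<\theta_0<1$ and, for almost every $t$, either $y_t\ne0$ or $\theta_t=1/2$. This ensures that $B$ is differentiable at $(\theta_t,y_t)$ for almost every $t$.

The second condition is automatic if the zero set of $F$ has measure zero. Indeed, at almost every time where it fails, $\dot y_t=0$, so $F(\theta_t)=0$, while $\dot\theta_t=\eta(1-2\theta_t)\ne0$. Such times form a null set.

For a regular equilibrium define
$$
a_t=|y_t|+2\eta,\qquad b_t=\begin{cases}1-\theta_t,&y_t>0,\\ \theta_t,&y_t\le0,\end{cases}\qquad c_t=F'(\theta_t),\qquad g=G'(\theta_T).
$$
The Gateaux derivative of $\mathcal T$ at $\theta$ is the operator $K:x\mapsto\tilde x$ given by
$$
\dot\zeta=a\zeta-cx,\quad\zeta_T=gx_T,\qquad\dot{\tilde x}=-a\tilde x+b\zeta,\quad\tilde x_0=0.
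$$
Its spectrum is real (Appendix A). Let $\lambda$ be the largest point of the spectrum. We call $\theta$ *stable*, *critical*, or *unstable* according as $\lambda<1$, $\lambda=1$, or $\lambda>1$.

If $F$ and $G$ are nondecreasing, as in follow the crowd, then $\lambda$ is the spectral radius of $K$. In general, $\lambda<1$ means that $\theta$ is linearly stable for a sufficiently damped best response iteration.

Let $(\phi,\chi)$ solve the linearization of (2) backward from time $T$:
$$
\dot\phi=-a\phi+b\chi,\qquad\dot\chi=a\chi-c\phi,\qquad(\phi_T,\chi_T)=(1,g).\tag{3}
$$
If $\phi$ has a zero in $[0,T]$, let $t_*$ be the largest one. The following is a form of Jacobi's conjugate point criterion, proved in Appendix A.

**Lemma 1.** *A regular equilibrium is stable if $\phi$ has no zero in $[0,T]$, critical if $t_*=0$, and unstable if $t_*>0$.*

Applying the lemma on $[t,T]$ shows that the continuation of $\theta$ from time $t$ is unstable exactly when $t<t_*$.

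*c) Fluid limits of approximate equilibria.*

**Definition 1.** A sequence of profiles with $N\to\infty$ has *fluid limit* $\theta$ if $\|X-\theta\|\to0$ in probability.

The fluid limits of Markov perfect equilibria are the *FLMP trajectories* of [1].

**Theorem 1.** *Let $\theta$ be a regular equilibrium that is unstable or critical. There is a constant $C$, depending only on $\eta$, $\theta_0$, the $C^1$ norms of the costs, and an upper bound $\bar T$ on $T$, such that:*

*(a) Every sequence of symmetric Markov profiles with fluid limit $\theta$ satisfies*
$$\liminf_{N\to\infty}N\epsilon_N\ge t_*/C.$$

*(b) Some sequence of symmetric Markov profiles with fluid limit $\theta$ satisfies*
$$\limsup_{N\to\infty}N\epsilon_N\le Ct_*.$$

**Theorem 2.** *Let $\theta$ be a regular, stable equilibrium. There are $\delta>0$ and a sequence of symmetric Markov profiles with fluid limit $\theta$ such that $\epsilon_N=O(e^{-\delta N})$.*

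**Corollary 1.** *A regular equilibrium is the fluid limit of symmetric Markov profiles with regret $o(1/N)$ if and only if $\lambda\le1$.*

Theorem 1 is proved in Appendices B–D and Theorem 2 in Appendix E. The corollary follows from the two theorems and Lemma 1.

*d) Contributions of the paper.* The main contribution is the lower bound in Theorem 1(a). It allows arbitrary nonlinear feedback and arbitrarily slow convergence of $X$ to $\theta$. Theorem 1(b) shows that the bound has the right order in both $N$ and $t_*$. Theorem 2 shows that no polynomial lower bound holds at stable equilibria. Section III applies these results to the finite horizon equilibria found in [1], and Section IV discusses the conjecture made there.

## III. Regret of the MFG equilibria for follow the crowd

Let $f(i,\theta)=|1-\theta-i|$, $\psi=0$, and $\theta_0=1/2$. Then $F(\theta)=2\theta-1$, so every equilibrium is regular. With $x=2\theta-1$, equation (2) becomes
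$$
\dot x=y-x|y|-2\eta x,\qquad\dot y=-x+\tfrac12y|y|+2\eta y,\qquad x_0=y_T=0.
$$
For $\eta<1/2$, let
$$T_c=\frac{\pi-\arccos2\eta}{\sqrt{1-4\eta^2}}.$$
It is shown in [1] that two nonzero equilibria of constant sign appear when $T$ passes $T_c$, and that equilibria which change sign appear for larger $T$.

**Proposition 1.** *For this game:*

*(i) The zero equilibrium is stable if $\eta\ge1/2$, or if $\eta<1/2$ and $T<T_c$. Otherwise $t_*=T-T_c$.*

*(ii) Every nonzero equilibrium for which $x$ does not change sign is stable.*

*(iii) Every equilibrium for which $x$ changes sign is unstable.*

*Proof.* (i) Here $a=2\eta$, $b=1/2$, $c=2$, and $g=0$. Thus $\ddot\phi=(4\eta^2-1)\phi$, with $\phi_T=1$ and $\dot\phi_T=-2\eta$. For $\eta\ge1/2$ there is no zero. For $\eta<1/2$ and $\omega=\sqrt{1-4\eta^2}$,
$$\phi_{T-s}=\cos\omega s+(2\eta/\omega)\sin\omega s,$$
which first vanishes at $s=T_c$.

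(ii) A nonzero equilibrium has $x_T\ne0$, by uniqueness for the differential equation. By symmetry take $x\ge0$. Then $y>0$ on $[0,T)$, and $J=2\phi y-\chi x$ satisfies
$$\dot J=-\phi y^2-\chi xy,\qquad J_T=0.$$
If $\phi$ had a largest zero $t_*$, then (3) would give $\chi>0$ on $[t_*,T)$, and hence $J_{t_*}>0$. But $J_{t_*}=-\chi_{t_*}x_{t_*}\le0$.

(iii) Let $x_s=0$ with $0<s<T$. By Rolle's theorem $\dot\theta$ vanishes in $(0,s)$. It also vanishes in $(s,T)$, because $x_T\dot x_T=-2\eta x_T^2<0$, so $x^2$ has an interior maximum there.

The pair $(\dot\theta,\dot y)$ solves the differential equations in (3), so $J_0=\dot y\phi-\dot\theta\chi$ is constant. If $\phi>0$ on $(0,T]$, then $\dot\theta/\phi$ has derivative $bJ_0/\phi^2$. The two zeros then force $J_0=0$ and $\dot\theta\equiv0$, a contradiction. ∎

For $0<\eta<1/2$ and $T>T_c$, the regret achievable by symmetric Markov profiles is therefore as follows.

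| Fluid limit | Best achievable regret |
|---|---|
| Nonzero, of constant sign | $O(e^{-\delta N})$ |
| Zero | Order $(T-T_c)/N$, with constants uniform for $T\le\bar T$ |
| Changing sign | Order $1/N$ |

Part (i) also confirms the conjecture in [1] that the top eigenvalue at the zero equilibrium exceeds one exactly when $T>T_c$.

## IV. Consequences for the stability conjecture

By Corollary 1, no regular unstable equilibrium is an FLMP trajectory, and this exclusion survives any optimization error of size $o(1/N)$. With that tolerance, $\lambda\le1$ is also sufficient. The tolerance cannot be raised to $O(1/N)$, because then every regular equilibrium qualifies. We do not determine which equilibria with $\lambda\le1$ are limits of exact equilibria.

Here is an informal explanation of the lower bound. If players respond optimally, a small displacement of the population at time $s$ is multiplied by $\phi_t/\phi_s$ at a later time $t$. For $s$ just before $t_*$, this factor changes sign, so a population that is ahead must end up behind. Under a symmetric Markov profile, however, $m_t$ is a birth and death chain, and such a chain preserves order. The players must therefore err by an amount comparable to the fluctuations present before $t_*$. Those have size $\sqrt{t_*/N}$, and regret is quadratic in the error.

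The assumption $\eta>0$ is needed. In follow the crowd with $\eta=0$ and $M$ even, split the players equally and let nobody move. Each player's two running costs differ by $1/N$, so the regret is at most $T^3/(2N^2)$. Yet the zero equilibrium is unstable for $T>\pi/2$.

The proof relies on the ordering of a one-dimensional Markov chain. It makes no claim about asymmetric or history-dependent strategies, or about more than two states.

## Appendix A. Proof of Lemma 1

We first fix notation. In Appendices A–D, $C$ denotes a constant with the dependence allowed in Theorem 1, and it may change from line to line. Terms written $o(\cdot)$ may depend on anything held fixed as $N\to\infty$. The symbol $d\,\mathrm{mart}$ denotes the differential of a martingale. For fixed $N$ all rates and integrands are bounded, so these are true martingales.

Put
$$
\Gamma=2(\bar T\|f\|+\|\psi\|),\qquad k=\max\{\|G'\|,\|F'\|/(4\eta)\},\qquad\Lambda=\Gamma+2\eta+k,
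$$
and choose $\beta>0$ with
$$
3\beta\le\min(\theta_0,1-\theta_0),\qquad2\beta(\Gamma+\eta)\le(1-2\beta)\eta.\tag{4}
$$
All cost-to-go functions are bounded by $\Gamma/2$, so $|y|\le\Gamma$. By (4), $\theta$ stays in $[2\beta,1-2\beta]$, and hence $2\beta\le b\le1$.

*Proof of Lemma 1.* The operator $K$ maps $C[0,T]$ boundedly into $\{x\in H^1[0,T]:x_0=0\}$. Give the latter space the inner product
$$\langle x,z\rangle=\int_0^T\frac{(\dot x+ax)(\dot z+az)}b\,dt.$$
Integration by parts gives $\langle Kx,z\rangle=\int_0^Tcxz\,dt+gx_Tz_T$. Thus $K$ is compact and self-adjoint on this space, and $\lambda=\sup\langle Kx,x\rangle/\langle x,x\rangle$. Let $Q(x)=\langle x,x\rangle-\langle Kx,x\rangle$.

Where $\phi>0$, the ratio $P=\chi/\phi$ solves
$$
-\dot P=c-2aP+bP^2,\qquad P_T=g.\tag{5}
$$
If $\phi>0$ on $[0,T]$, integrating the derivative of $Px^2$ gives
$$Q(x)=\int_0^T\frac{(\dot x+ax-bPx)^2}b\,dt.$$
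This is positive for $x\ne0$, so $\lambda<1$ by compactness.

If $t_*=0$, the same identity holds for $x$ vanishing near 0, so $Q\ge0$ by density. Since $K\phi=\phi$, we get $\lambda=1$.

If $t_*>0$, take $x=\phi\mathbf 1_{[t_*,T]}$. The derivative of $\phi\chi$ is $b\chi^2-c\phi^2$, so $Q(x)=0$. If $\lambda\le1$, then $x$ minimizes $Q$, so $Kx=x$. Then $(x,\zeta)$ solves the differential equations in (3) and vanishes on $[0,t_*]$. This contradicts $x_T=1$. ∎

We will use an elementary bound, the one behind Oleinik's one-sided estimate for conservation laws [16]. For locally absolutely continuous $\pi\ge0$ on $(t_0,T]$,
$$
\dot\pi\le2\Lambda\pi-\beta\pi^2\quad\Longrightarrow\quad\pi_t\le\frac{C}{t-t_0}.\tag{6}
$$
It holds because $z=e^{-2\Lambda t}\pi$ satisfies $\dot z\le-\beta z^2$.

Suppose $t_*$ exists. On $(t_*,T]$, the function $p=P+k$ satisfies
$$
-\dot p=c^*-2a^*p+bp^2,\qquad p_T=g+k,\qquad\dot\phi/\phi=bp-a^*,\tag{7}
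$$
where $a^*=a+kb\le\Lambda$ and $c^*=c+2ka+k^2b$. The choice of $k$ gives $c^*\ge0$ and $p_T\ge0$. Hence $p\ge0$, and (6) gives $p_t\le C/(t-t_*)$. The coefficients in (3) are bounded, so $1/C\le|\phi|+|\chi|\le C$. Since $\chi=(p-k)\phi$, it follows that
$$
\chi_{t_*}\ge1/C,\qquad\phi_t\ge(t-t_*)/C\quad\text{for }t\ge t_*.\tag{8}
$$

## Appendix B. Reduction to a scalar equation

The difference $u(1,n,t)-u(0,n,t)$ does not satisfy a closed equation, because the other players react to the reference player. This appendix replaces it by a quantity that does. The underlying idea, that noise limits the influence of a single player, is familiar from [17]. The energy estimate is of the type used in [18].

At total count $m$, write $\alpha_1=\alpha(1,m,t)$ and $\alpha_0=\alpha(0,m-1,t)$ for the controls of the two kinds of player. Their savings from changing state are
$$
d_1=u(1,m,t)-u(0,m,t),\qquad d_0=u(0,m-1,t)-u(1,m-1,t).
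$$
Quantities for an unoccupied state are set to zero. Functions of $(m,t)$ are evaluated at $(m_t,t)$ unless stated otherwise.

The count jumps up and down at rates
$$\mu^+=M(1-X)(\alpha_1+\eta),\qquad\mu^-=MX(\alpha_0+\eta).$$
Let $S$ be the martingale part of $X$.

By (1) and Dynkin's formula, a player's regret is the expected time integral of $\ell(\alpha_{i_t},d_{i_t})$, where
$$\ell(\alpha,d)=\tfrac12(\alpha-d_+)^2+\alpha d_-.$$
The regret averaged over the players is therefore
$$
\bar\epsilon=\mathbb E\int_0^T\big[(1-X)\ell(\alpha_1,d_1)+X\ell(\alpha_0,d_0)\big]dt\le\epsilon.\tag{9}
$$

Define $w(m,t)$ by
$$
-\dot w=F(m/M)-h(w)+\sum_\pm\mu^\pm\big(w(m\pm1,t)-w(m,t)\big),\qquad w(m,T)=G(m/M).
$$
The maximum principle gives $|w|\le\Gamma$. Along the chain,
$$
dw=(h(w)-F(X))\,dt+d\,\mathrm{mart}.\tag{10}
$$
Since $h$ is increasing, this equation has the following stability property. If a bounded process $W$ satisfies (10) with an additional drift $r$, up to a stopping time $\sigma\le T$, then on $\{t\le\sigma\}$,
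$$
|W_t-w_t|\le\mathbb E\Big[|W_\sigma-w_\sigma|+\int_t^\sigma|r_s|\,ds\,\Big|\,\mathcal F_t\Big].\tag{11}
$$
To see this, write $h(W)-h(w)$ as a nonnegative multiple of $W-w$ and use an integrating factor. Taking $W=y$ gives
$$
\sup_t\mathbb E|w_t-y_t|\le C\,\mathbb E\|X-\theta\|.\tag{12}
$$

**Lemma 2.** *For a sequence of profiles with fluid limit $\theta$, let*
$$\mathcal E_N=\mathbb E\int_0^T\big[(1-X)(d_1-w)^2+X(d_0+w)^2\big]dt.$$

*(i) If $\epsilon_N=O(1/N)$, then $\mathcal E_N\le C\epsilon_N+o(1/N)$.*

*(ii) If the controls are bounded uniformly in $N$, then $\mathcal E_N=o(1/N)$.*

*Proof.* Let
$$\nu=\mathbb E\int_0^T\big[(1-X)(\alpha_1-\Gamma)_+^2+X(\alpha_0-\Gamma)_+^2\big]dt.$$
In case (i), $\nu\le2\epsilon_N$ by (9). In case (ii), enlarge $\Gamma$ for this proof so that $\nu=0$, and decrease $\beta$ to preserve (4). It suffices to show $\mathcal E_N\le C\nu+o(1/N)$.

*Step 1: the boundary.* Let $\sigma_0$ be the first time $X$ leaves $(\beta,1-\beta)$, and let $\sigma=\sigma_0\wedge T$. For large $N$, $X_0\in(2\beta,1-2\beta)$. When $X\ge1-2\beta$, the drift of $X$ is at most $(1-X)(\alpha_1-\Gamma)_+$, by (4). Reaching $1-\beta$ thus requires
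$$\beta-1/M\le\int_0^T(1-X)(\alpha_1-\Gamma)_+\,dt+2\|S\|.$$
The lower boundary is treated in the same way.

The number of jumps of $X$ has second moment at most $CM^2(1+\nu)$. The Burkholder–Davis–Gundy inequality therefore gives $\mathbb E\|S\|^4=O(N^{-2})$. By Markov's inequality,
$$
\mathbb P(\sigma_0\le T)\le C\nu+O(N^{-2}).\tag{13}
$$

*Step 2: the influence of one player.* Set $v_1(m,t)=u(1,m,t)$ and $v_0(m,t)=u(0,m-1,t)$. Before time $\sigma$, let
$$Z=\max_{i,\pm}|v_i(m_t\pm1,t)-v_i(m_t,t)|.$$
Then $|d_i-(v_i-v_{1-i})|\le Z$. The rates in (1) differ from $\mu^\pm$ only by omitting the reference player's own rate $\alpha_i+\eta$. Hence, up to time $\sigma$,
$$
dv_i=-\big[f(i,X)-H(v_i-v_{1-i})+r_i\big]dt+d\,\mathrm{mart},\tag{14}
$$
where
$$|r_i|\le C\big(N^{-1}+Z+(\alpha_i-\Gamma)_+\big).$$

Let $V$ be the vector with entries $v_i-u(i,t)$. Both rates $\mu^\pm$ are at least $\beta\eta M$ before $\sigma$. Applying Itô's formula to $|V|^2$ gives
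$$
\begin{aligned}
\mathbb E|V_{t\wedge\sigma}|^2+\beta\eta M\,\mathbb E\int_{t\wedge\sigma}^\sigma Z^2ds
\le{}&\mathbb E|V_\sigma|^2+C(\nu+N^{-2})\\
&+C\,\mathbb E\int_{t\wedge\sigma}^\sigma\big(|V|^2+|X-\theta|^2+Z^2\big)ds.
\end{aligned}
$$
For large $N$, the $Z^2$ term on the right is absorbed on the left. By (13) and the fluid limit, $\mathbb E|V_\sigma|^2\to0$. Gronwall's inequality now yields $M\,\mathbb E\int_0^\sigma Z^2dt\to0$. Consequently,
$$\mathbb E\int_0^\sigma r_i^2\,dt\le C\nu+o(1/N).$$

*Step 3: comparison.* By (14), $W=v_1-v_0$ satisfies (10) with additional drift $r_0-r_1$. On $\{\sigma_0>T\}$ we have $|W_T-w_T|\le C/N$. Thus (11) and (13) give
$$\sup_t\mathbb E\big[(W_t-w_t)^2;\,t<\sigma\big]\le C\nu+o(1/N).$$
Before $\sigma$, both $|d_1-W|$ and $|d_0+W|$ are at most $Z$. The contribution to $\mathcal E_N$ after $\sigma$ is bounded using (13). ∎

## Appendix C. Proof of Theorem 1(a)

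The proof uses two copies of the chain. They run independently until they separate, and are then coupled so as to preserve their order. We set up the notation and prove two lemmas first.

Assume $t_*>0$ and $\kappa=\liminf N\epsilon_N<\infty$, since otherwise there is nothing to prove. Pass to a subsequence with $N\epsilon_N\to\kappa$. With $x=m/M$, define
$$
\begin{gathered}
e(m,t)=(1-x)|\alpha_1-w_+|+x|\alpha_0-w_-|,\\
\Omega(m,t)=\mathbb E\Big[\int_t^Te(m_s,s)\,ds\,\Big|\,m_t=m\Big].
\end{gathered}
$$
The drift of $X$ differs from $B(X,w)$ by at most $e$. By (9), Lemma 2(i), and the Cauchy–Schwarz inequality,
$$\mathbb E\int_0^Te\,dt\le C\sqrt{\epsilon_N}+o(N^{-1/2}).$$
The same bound holds for $\mathbb E\,\Omega(m_t,t)$, uniformly in $t$.

Write $m',X',w',e',\Omega'$ for the quantities of a second copy, and put $j=e+e'+k(\Omega+\Omega')$. For a constant $C_1$ and any coupling,
$$
\limsup_N\sqrt M\,\mathbb E\int_0^Tj\,dt\le C_1\sqrt\kappa.\tag{15}
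$$

For $m\le m'$ define
$$D=X'-X,\qquad R=w'-w+kD+k(\Omega+\Omega').$$
Let $\tilde b$ and $\tilde h$ be the averages of $\partial_yB(X,\cdot)$ and $h'$ over the segment from $w$ to $w'$, with the convention $\partial_yB(X,0)=X$. Let $\tilde F$ and $\tilde G$ be the averages of $F'$ and $G'$ over $[X,X']$. Set
$$
\begin{gathered}
a_1=|w'|+2\eta+k\tilde b,\qquad a_2=\tilde h+k\tilde b,\\
\hat c=\tilde F+k(|w'|+2\eta+\tilde h)+k^2\tilde b,\qquad\hat g=\tilde G+k.
\end{gathered}
$$
Then $\tilde b$ lies between $X$ and $1-X$, and $a_1,a_2\in[0,\Lambda]$. Since $\tilde h\ge2\eta$, the choice of $k$ gives $\hat c,\hat g\in[0,C]$.

In the *basic coupling* [19], the copies jump together in each direction at the smaller of their two rates. The excess rate moves one copy alone. This preserves $m\le m'$, because steps have size one and equal copies have equal rates.

**Lemma 3.** *We have $R\ge0$ for all $m\le m'$ and all $t$. Under the basic coupling, with $S^D$ a martingale and $|\tilde j|\le j$,*
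$$
dD=(-a_1D+\tilde bR+\tilde j)\,dt+dS^D,\tag{16}
$$
$$
dR\le(a_2R-\hat cD)\,dt+d\,\mathrm{mart},\qquad R_T=\hat gD_T.\tag{17}
$$

**Lemma 4.** *Let $t_1=t_*/2$ and $r^2=\eta t_*/\max(16,2\Lambda\bar T)$, and suppose $C_1\sqrt\kappa\le r$. For two independent copies, let $\tau$ be the first time that $\sqrt M|X'-X|\ge r$. Then $\mathbb P(\tau\le t_1)\ge1/2$ for large $N$.*

*Proof of Lemma 3.* Put $\Delta=w'-w$. The drift of $D$ is
$$-(|w'|+2\eta)D+\tilde b\Delta+\tilde e,\qquad|\tilde e|\le e+e'.$$
Substituting the definition of $R$ gives (16).

By (10), the drift of $\Delta$ is $\tilde h\Delta-\tilde FD$. The drift of $\Omega+\Omega'$ is $-e-e'$. Hence the drift of $R$ equals
$$a_2R-\hat cD-ka_2(\Omega+\Omega')+k(\tilde e-e-e'),$$
which proves (17).

Because $\hat cD\ge0$, the process $R_t\exp(-\int^ta_2)$ is a supermartingale. Its terminal value is nonnegative, so $R\ge0$. The coupling can be started at any time and from any ordered pair, so this inequality holds pointwise. ∎

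*Proof of Lemma 4.* The difference of the two drifts does not depend on the coupling. By Lemma 3, the drift of the upper copy minus that of the lower copy is at least $-\Lambda|X'-X|-j$. Each copy jumps at total rate at least $\eta M$. Before $\tau$, the drift of $M(X'-X)^2$ is therefore at least
$$2\eta-2\Lambda r^2-2r\sqrt M\,j\ \ge\ \eta-2r\sqrt M\,j.$$
Stopping at $\tau\wedge t_1$ and using (15) gives
$$(r+M^{-1/2})^2\ge\eta t_1\,\mathbb P(\tau>t_1)-2r^2-o(1).$$
Since $r^2\le\eta t_1/8$, we obtain $\mathbb P(\tau>t_1)\le3/8+o(1)$. ∎

*Proof of Theorem 1(a).* If $C_1\sqrt\kappa>r$, then $\kappa\ge t_*/C$ and we are done. Otherwise run the copies independently until $\tau$ and use the basic coupling afterward. On $\{\tau\le t_1\}$, label them so that $X\le X'$ after $\tau$.

Let $\mathbb P_*$ and $\mathbb E_*$ denote conditioning on $\{\tau\le t_1\}$. By Lemma 4, conditioning and relabeling increase our bounds on nonnegative expectations by at most a fixed factor. Martingales on $[t_1,T]$ remain martingales.

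By (12), regularity, and the fluid limit, for almost every $t\ge t_1$,
$$
a_1\to a^*,\quad a_2\to a^*,\quad\tilde b\to b,\quad\hat c\to c^*\quad\text{in }\mathbb P_*\text{-probability}.\tag{18}
$$
Likewise $\hat g\to g+k$ at time $T$.

*Step 1: a smooth substitute for the gap.* Let $\bar b=\max(\tilde b,\beta)$, and define
$$
\dot{\bar D}=-a_1\bar D+\bar bR,\qquad\bar D_\tau=D_\tau.
$$
Since $R\ge0$,
$$
\bar D_t\ge\frac{r}{C\sqrt M}\qquad\text{for }t\ge\tau.\tag{19}
$$

Start $S^D$ from zero at $\tau$. The gap $D$ jumps by $\pm1/M$, at total rate $\sum_\pm|\mu^\pm(m',t)-\mu^\pm(m,t)|$. This rate is at most $CM(D+|w'-w|+e+e')$, whose expected integral is $o(M)$. Doob's inequality gives $\mathbb E_*\|S^D\|=o(M^{-1/2})$.

The event $\mathcal G=\{\|X-\theta\|\le\beta\}$ has probability tending to one, and $\bar b=\tilde b$ on it. By (16) and Gronwall's inequality, on $\mathcal G$,
$$
|D-\bar D|\le J:=C\Big(\int_0^Tj\,dt+\|S^D\|\Big),\qquad\sqrt M\,\mathbb E_*J\le C\sqrt\kappa+o(1).\tag{20}
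$$

*Step 2: an upper bound on the slope.* Let $\Pi=R/\bar D\ge0$. By (17),
$$
d\Pi\le\big[-\hat cD/\bar D+(a_1+a_2)\Pi-\bar b\Pi^2\big]dt+d\,\mathrm{mart}.\tag{21}
$$
By Jensen's inequality, $\pi_t=\mathbb E_*\Pi_t$ satisfies the hypothesis of (6) on $(t_1,T]$. Fix $s\in(t_*,T)$. Then
$$
\mathbb E_*\Pi_s\le C/t_*.\tag{22}
$$

For $t\ge s$, put $\Xi_t=\bar D_t/\bar D_s$, so that $\Xi_t\ge e^{-\Lambda T}$. We have $\dot\Xi\le R/\bar D_s$, and (17) gives $\mathbb E_*[R_t\mid\mathcal F_s]\le e^{\Lambda T}R_s$. Therefore
$$
\sup_{t\ge s}\mathbb E_*\Xi_t\le C/t_*.\tag{23}
$$

*Step 3: a lower bound on the slope.* The convergence (18) holds only in probability, and rare large excursions might carry most of the mean of $\Xi$. To control them, fix $\rho\in(0,1)$ and use the weight $\Xi^\rho$, which is uniformly integrable by (23).

Let $Y=\Pi-p$ and $\Psi=\Xi^\rho Y$ on $[s,T]$. Use (7), (21), and $\dot\Xi/\Xi=-a_1+\bar b\Pi$. The drift of $\Psi$ is at most $\Xi^\rho$ times
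$$
\begin{aligned}
&-(1-\rho)\bar bY^2+\big[(1-\rho)a_1+a_2-(2-\rho)\bar bp\big]Y+\hat c\,(1-D/\bar D)\\
&\qquad+\big[(c^*-\hat c)+(a_1+a_2-2a^*)p-(\bar b-b)p^2\big].
\end{aligned}
$$
Write the first bracket as $-(2-\rho)\dot\phi/\phi+\xi_1$, and call the second bracket $\xi_2$. By (7) and (18), $\xi_1$ and $\xi_2$ tend to zero in probability for almost every $t$. They are bounded on $[s,T]$, uniformly in $N$.

The quadratic term absorbs $\xi_1Y$, because
$$-(1-\rho)\bar bY^2+\xi_1Y+\xi_2\le\xi:=\frac{\xi_1^2}{4(1-\rho)\beta}+|\xi_2|.$$
It follows that
$$
d(\phi^{2-\rho}\Psi)\le C\,\Xi^\rho\big[(1-D/\bar D)_++\xi\big]dt+d\,\mathrm{mart}.\tag{24}
$$
At the terminal time, $\phi_T=1$ and
$$
\Psi_T\ge-\Xi_T^\rho\big[C(1-D_T/\bar D_T)_++|\hat g-g-k|\big].\tag{25}
$$

By (23), Hölder's inequality, and bounded convergence, the terms containing $\xi$ and $|\hat g-g-k|$ contribute $o(1)$ in expectation. So does $\Xi^\rho(1-D/\bar D)_+$ off $\mathcal G$, because $D\ge0$. On $\mathcal G$, (19) and (20) give
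$$\Xi^\rho(1-D/\bar D)_+\le\Xi^{\rho-1}J/\bar D_s\le C\sqrt M\,J/r.$$
Integrating (24) over $[s,T]$ and using (25), we conclude that
$$
\phi_s^{2-\rho}\big(\mathbb E_*\Pi_s-p_s\big)\ge-C\sqrt\kappa/r-o(1).\tag{26}
$$
The constant $C$ does not depend on $s$ or $\rho$.

*Step 4: conclusion.* Combine (22) and (26). Let $N\to\infty$, and then let $\rho\uparrow1$. Since $\phi p=\chi+k\phi$, the result is
$$\chi_s+k\phi_s-C\phi_s/t_*\le C\sqrt\kappa/r.$$
Now let $s\downarrow t_*$. By (8), $1/C\le\chi_{t_*}\le C\sqrt\kappa/r$. Since $r^2$ is a fixed multiple of $t_*$, this gives $\kappa\ge t_*/C$. ∎

## Appendix D. Proof of Theorem 1(b)

The natural feedback gain $\chi/\phi$ is singular at $t_*$, so we shift its denominator. Let
$$A_t=\exp\Big(-\int_0^ta\Big),\qquad\Phi=\phi+qA,\qquad L=\chi/\Phi.$$
We have $1/C\le A\le1$, and $|\phi|\le Ct_*$ on $[0,t_*]$. Together with (8), this gives a constant $C_2>0$ such that every $q>C_2t_*$ satisfies
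$$
\Phi_t\ge\frac{q+(t-t_*)_+}{C},\qquad\int_0^T\frac{q^2}{\Phi_t^2}\,dt\le Cq.\tag{27}
$$
Fix such a $q$. Direct differentiation gives
$$
\frac{\dot\Phi}\Phi=-a+bL,\qquad\dot L+c-2aL+bL^2=\frac{cqA}\Phi,\qquad L_T-g=-\frac{gqA_T}{\Phi_T}.\tag{28}
$$

Start with $m_0=\lfloor M\theta_0\rfloor$. Put $z=X-\theta$ and $\hat y=y+Lz$, and use the Markov controls $\alpha_1=\hat y_+$ and $\alpha_0=\hat y_-$. These are bounded uniformly in $N$, and $dX=B(X,\hat y)\,dt+dS$. The Gronwall and Burkholder–Davis–Gundy inequalities give $\mathbb E\|z\|^4=O(N^{-2})$. In particular the fluid limit is $\theta$.

Players with the same initial state have the same regret, so $\epsilon\le C\bar\epsilon$. Also $\ell(v_+,d)\le(v-d)^2/2$ for all real $v$ and $d$. By (9) and Lemma 2(ii),
$$
\epsilon_N\le C\,\mathbb E\int_0^T(\hat y-w)^2dt+o(1/N).\tag{29}
$$

Now linearize $B$, $h$, $F$, and $G$ at the equilibrium. By regularity, each remainder is at most $\omega_t(\|z\|)\|z\|$, where $\omega_t$ is uniformly bounded and $\omega_t(0+)=0$ for almost every $t$. The fourth moment bound and dominated convergence show that the integrated remainders, and the terminal one, are $o(N^{-1/2})$ in $L^2$. Up to these remainders, (28) gives
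$$
\begin{gathered}
d(z/\Phi)=dS/\Phi,\\
d\hat y=\big[h(\hat y)-F(X)+cqA\,z/\Phi\big]dt+d\,\mathrm{mart},\qquad\hat y_T=G(X_T)-gqA_T\,z_T/\Phi_T.
\end{gathered}
$$
We have $d\langle S\rangle\le(|\hat y|+\eta)\,dt/M$ and $\mathbb E|\hat y_t|\le\Gamma+o(1)$. Hence (11) and (27) imply
$$
\sup_t\mathbb E(\hat y_t-w_t)^2\le\frac CN\int_0^T\frac{q^2}{\Phi^2}\,dt+o(1/N)\le\frac{Cq}N+o(1/N),
$$
with $C$ independent of $q$. By (29), $\limsup N\epsilon_N\le Cq$.

If $t_*>0$, take $q=2C_2t_*$. If $t_*=0$, every $q>0$ is allowed. Letting $q$ decrease to zero sufficiently slowly with $N$ then preserves the fluid limit and gives $N\epsilon_N\to0$. ∎

## Appendix E. Proof of Theorem 2

We alter the costs outside a tube around $\theta$ and use the exact equilibrium of the altered game. That equilibrium is controlled by comparison with an approximate solution of the master equation, following the approach of [18]. Constants here may depend on $\theta$, but not on $N$ or on the tube radius $r$.

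By Lemma 1, $P=\chi/\phi$ is bounded on $[0,T]$. Define $P(i,t)$ by the linear equations
$$
-\dot P(i,t)=\partial_\theta f(i,\theta_t)-(2i-1)H'\big((2i-1)y_t\big)P_t+(b_tP_t-a_t)P(i,t),
$$
with $P(i,T)=\partial_\theta\psi(i,\theta_T)$. Subtracting the two equations and comparing with (5) shows that $P(1,t)-P(0,t)=P_t$.

With $z=x-\theta_t$, put $U_i(x,t)=u(i,t)+P(i,t)z$, and define the residual
$$
\varrho_i=\partial_tU_i+f(i,x)-H(U_i-U_{1-i})+P(i,t)\,B(x,U_1-U_0).
$$
Its terms of order zero and one in $z$ vanish. For $|z|\le r$ we therefore have
$$|\varrho_i|\le\omega_t(r)|z|,\qquad|\psi(i,x)-U_i(x,T)|\le\bar\omega(r)|z|.$$
By regularity and dominated convergence, $\bar\omega(r)+\int_0^T\omega_t(r)\,dt\to0$ as $r\to0$.

Define the altered running cost by $\tilde f=f-\varrho_i\mathbf 1_{\{|z|>r\}}$. Let the altered terminal cost equal $\psi$ for $|z|\le r$ and $U_i(\cdot,T)$ otherwise. These costs are bounded uniformly in $r$.

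The equilibrium version of (1) for these costs is an ordinary differential equation that is measurable in time and locally Lipschitz in the unknown. By the maximum principle it has a solution $\tilde u$ on $[0,T]$, bounded uniformly in $N$ and $r$. Use the corresponding Markov perfect profile, started from $m_0=\lfloor M\theta_0\rfloor$. Below, $\gamma^\pm$ and $\mathcal L$ refer to this profile.

Let $x=n/N$ and $W=\tilde u(i,n,t)-U_i(x,t)$. Define
$$s=(z^2+1/N)^{1/2},\qquad q(t)=\max_{i,n}|W|/s.$$
The values of $s$ at neighboring $n$ differ by at most a factor of two. Hence
$$
\frac{\gamma^+-\gamma^-}N=B(x,U_1-U_0)+O(qs+1/N).\tag{30}
$$
Since $U_i$ is affine in $x$, subtracting the equations for $\tilde u$ and $U_i$ gives
$$
|\partial_tW+\mathcal LW|\le Cqs+C/N+\omega_t(r)s.\tag{31}
$$

As long as $q\le1$, (30) implies
$$
\big|(\gamma^+-\gamma^-)/N-\dot\theta_t\big|\le Cs.\tag{32}
$$
As a function of $z$, $s$ has first derivative bounded by 1 and second derivative bounded by $\sqrt N$. Since $\gamma^\pm\le CN$, (32) gives $\partial_ts+\mathcal Ls\le Cs$.

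At a point where $\pm W/s$ equals $q$, we have $\pm\mathcal LW\le q\,\mathcal Ls$. The function $q$ is absolutely continuous, so (31) yields, almost everywhere while $q\le1$,
$$-\dot q\le Cq+\omega_t(r)+CN^{-1/2},\qquad q(T)\le\bar\omega(r).$$
Fix $r$ small enough. Gronwall's inequality then gives $q<1$ on $[0,T]$ for all large $N$. Thus (32) holds for all $i$, $n$, and $t$.

Because (32) holds for both values of $i$, it applies whatever control the reference player uses. The fraction $x_t=n_t/N$ of other players in state 0 therefore satisfies
$$\|x-\theta\|\le C\big(N^{-1/2}+\|\tilde S\|\big),$$
where $\tilde S$ is a martingale with jumps of size $1/N$ occurring at rate at most $CN$. This proves that the fluid limit is $\theta$. The exponential martingale inequality also gives a $\delta>0$ such that
$$\mathbb P(\|x-\theta\|>r)\le2e^{-\delta N}$$
for large $N$, uniformly over the reference player's controls.

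The original and altered costs agree on $\{\|x-\theta\|\le r\}$ and differ by a bounded amount otherwise. The profile has zero regret in the altered game, so its regret in the original game is $O(e^{-\delta N})$. ∎
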